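# A Superpolynomial Smoothed Lower Bound for Feasible Descent Direction Algorithms from Worst-Case Starting Points

Claude

*Autonomous unpublished manuscript*

**Abstract** We construct box-constrained quadratic programs in $n$ variables, with coefficients in $[-1,1]$, that remain hard after Gaussian noise of size at most $n^{-4}$ is added to every coefficient of the objective. With high probability there are starting points, depending on the perturbed data, from which every feasible descent direction algorithm needs $2^{\Omega(n^{1/5})}$ iterations to come within a constant distance of any KKT point. For noise of size $n^{-10}$, under the SIS assumption and the hardness of CLS for polynomial-size circuits, no polynomial-time algorithm of any kind finds, from every starting point, a KKT point that is no worse than that point.

**Key words** SQCQP, feasible descent direction, random perturbation, uniformly positive definiteness, smoothed complexity

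We study the box-constrained quadratic program

$$\min_{x\in X} f(x)=\tfrac12x^TQx+c^Tx, \tag{1}$$

where $X\subset \mathbb R^n$ is a box and the data are randomly perturbed:

$$Q=\bar Q+\sigma\Gamma,\qquad c=\bar c+\sigma g. \tag{2}$$

Here $\bar Q$ and $\Gamma$ are symmetric. The entries $g_i$ and $\Gamma_{ij}$ $(i\le j)$ are independent centered Gaussians, with variance 2 on the diagonal of $\Gamma$ and variance 1 elsewhere.

Problem (1) is among the simplest nonconvex problems treated by methods of feasible directions, such as the sequential quadratically constrained quadratic programming (SQCQP) algorithm of Jian [1]. Tang, Jian and Zheng [2] perturbed the matrix in its subproblem, and thereby removed uniformly positive definiteness from the global convergence analysis. Their superlinear convergence theorem still needs this assumption, and it does not say when fast convergence begins. One may hope that a perturbation of the problem itself settles both points. By Spingarn and Rockafellar [3], when $\sigma>0$ every local minimizer almost surely satisfies strict complementarity and has a positive definite reduced Hessian. The question is whether a feasible descent algorithm also gets close to such a point in polynomially many iterations.

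Without noise, computing a KKT (Karush-Kuhn-Tucker) point of problem (1) is complete for the class CLS [4], and approximating a local minimizer over a polytope is NP-hard [5]. Noise of inverse polynomial size often destroys hard examples, as it does for the simplex method [6]. The closest positive results concern local max-cut, that is, quadratic minimization over the *vertices* of a cube. There, every improving sequence of single flips, from every starting point, has quasi-polynomial smoothed length [7], and polynomial smoothed length on the complete graph [8]. Cortild and Cartis [9] showed that random perturbation also improves the complexity of convex minimization. On the negative side, Michel and Scott [10] found smoothed max-cut instances on which *some* improving sequence of flips of up to three vertices is superpolynomially long.

We show that the solid box behaves differently from its vertex set. For suitable $\bar Q,\bar c$ with entries in $[-1,1]$ and any $\sigma\le n^{-4}$, with high probability there are starting points from which *every* choice of feasible descent directions and step sizes needs $2^{\Omega(n^{1/5})}$ iterations to approach a KKT point (Theorem 1). So no rule for choosing the matrices or the perturbation parameters can help. For $\sigma=n^{-10}$, under two standard complexity assumptions, we also exclude all polynomial-time algorithms that return a KKT point no worse than an arbitrary given starting point (Theorem 2).

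As in References [7, 8], the worst starting point is chosen after the perturbation. We prove nothing about a given algorithm started independently of the noise. The results concern the approach to exact KKT points, so they are consistent with the usual bounds, polynomial in $1/\varepsilon$, for reaching KKT residual $\varepsilon$.

The idea is to provide exponentially many stable faces of the box, each carrying a copy of the same small problem. On some face the noise cancels to exponential accuracy. The proof of this follows the second moment analysis of number partitioning [11], and a related cancellation is used to find prescribed networks inside random ones [12]. The small problem is based on the Klee-Minty shadows of Reference [13] and on the tent map expansion of the square in Reference [14].

## 1 Algorithm and test problems

The lower bound applies to the following general scheme.

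**Algorithm A**

**Step 0** Initialization. Take $x^0\in X$ and $k:=0$.

**Step 1** Direction. Choose any $d^k$ with $\nabla f(x^k)^Td^k\le0$.

**Step 2** Line search. Choose any $\lambda_k\ge0$ with $x^k+\lambda_kd^k\in X$ and $f(x^k+\lambda_kd^k)\le f(x^0)$.

**Step 3** Update. Put $x^{k+1}:=x^k+\lambda_kd^k$, increase $k$ by one and return to Step 1.

**Remark 1** The choices may use all the data and unlimited computation. The scheme contains the algorithms of References [1, 2], with arbitrary admissible matrices and parameters. It also contains every feasible method that obtains $d^k$ by minimizing a convex model $\nabla f(x^k)^Td+\frac12d^TB_kd$ over a set containing $0$, and then uses a monotone or max-type nonmonotone line search.

**Lemma 1** The inequality $f\le f(x^0)$ holds on every segment $[x^k,x^{k+1}]$.

**Proof** On this segment $f$ is convex or concave. If it is convex, it is bounded by its values at the endpoints. If it is concave, it is nonincreasing by Step 1. ∎

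We now define the test problems. Throughout, $p$ is a sufficiently large integer, and

$$R=p^3,\qquad N=p^4,\qquad n=p+N(p+1).$$

The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm, $E$ an identity matrix, and $\mathbf 1$ a vector of ones. The variables are $x=(y,t_1,w_1,\dots,t_N,w_N)$, and the box $X$ is given by

$$y\in Y=[1,2]^p,\qquad t_j\in[0,1],\qquad w_j\in[0,3]^p.$$

The unperturbed objective is

$$\bar f(x)=\psi(y)+\frac R2\|y\|^2+\Lambda(t)+\sum_{j=1}^N\Big[\tfrac12\|w_j\|^2-w_j^Ty+3(1-t_j)\mathbf 1^Tw_j+Kt_j(1-t_j)\Big]. \tag{3}$$

It will be rescaled in the theorems so that its coefficients lie in $[-1,1]$.

**Assumption 1** The functions $\psi$ and $\Lambda$ are quadratic, $|\psi|\le1$ on $Y$, $K\ge100p$, $\|\nabla\Lambda\|_\infty\le K/8$ on $[0,1]^N$, and $0\le\sigma\le n^{-3}$.

Let $g_0\sim \mathcal N(0,2)$ be independent of $(\Gamma,g)$. Up to an irrelevant additive constant, the perturbed objective is

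$$f(x)=\bar f(x)+\frac\sigma2\hat x^TG\hat x,\qquad \hat x=\begin{pmatrix}1\\x\end{pmatrix},\qquad G=\begin{pmatrix}g_0&g^T\\g&\Gamma\end{pmatrix}.$$

The density of $G$ on the symmetric matrices is proportional to $\exp(-\|G\|^2/4)$. Thus $\|G\|^2/2$ is chi-square with $(n+1)(n+2)/2$ degrees of freedom, and Chebyshev's inequality gives

$$\Pr\{\|G\|>3n/2\}=O(n^{-2}). \tag{4}$$

Since $\|\hat x\|\le4\sqrt n$ on $X$, the bound $\|G\|\le2n$ implies

$$\|\sigma G\hat x\|\le8n^{-3/2},\qquad |\tfrac\sigma2\hat x^TG\hat x|\le16/n,\qquad x\in X. \tag{5}$$

Split $\{1,\dots,N\}$ into $R$ groups of size $p$. A *selection* is a set $S$ containing exactly one index from each group. Let $\mathcal S_0$ be the family of all $p^R$ selections. For $S\in\mathcal S_0$, let $t^S$ be its indicator vector and

$$X_S=\{x\in X:\|t-t^S\|_\infty\le1/4\}.$$

The vector $\hat x$ consists of the blocks $(1,y),(t_1,w_1),\dots,(t_N,w_N)$, numbered $0,\dots,N$. Let $P_S$ be the $(n+1)\times(p+1)$ matrix whose $j$th block is $E/\sqrt{R+1}$ for $j\in S\cup\{0\}$ and zero otherwise. Let the columns of $U_S$ be the unit vectors of the coordinates of $w_j$, $j\in S$. Both matrices have orthonormal columns. For $\|G\|\le 2n$ define

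$$M_S=E+\sigma U_S^TGU_S,\qquad H_S(G)=\sigma P_S^TGU_SM_S^{-1}U_S^TGP_S,$$

and extend $H_S$ to all $G$ by first projecting onto the ball $\|G\|\le2n$. On that ball $M_S\succeq E/2$, and the product rule bounds the derivative of $H_S$ by $8\sigma n+16\sigma^2n^2$. Hence

$$\|H_S(G)\|\le8/n,\qquad \|H_S(G)-H_S(G')\|\le9n^{-2}\|G-G'\| \tag{6}$$

for all $G,G'$. Finally put

$$L_S(G)=P_S^TGP_S,\qquad \Phi_S=L_S-H_S.$$

The map $\Phi_S$ does not depend on $\psi$, $\Lambda$ or $K$. The next lemma shows that it measures the noise that remains effective in $X_S$.

**Lemma 2** Let Assumption 1 hold, and let $\|G\|\le2n$, $\Lambda(t^S)=0$ and $\|\Phi_S(G)\|\le2^{1-p}$. Then there are an affine map $\xi:Y\to X_S$, whose $y$-component is the identity and whose $t$-component is $t^S$, and a quadratic function $e$ with

$$\max\{|e|,\ \|\nabla e\|_1,\ \|\nabla^2e\|\}\le2^{-p}\quad\text{on }Y, \tag{7}$$

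such that the following statements hold.

(i) $f(\xi(y))=\psi(y)+e(y)$, and $f(x)\ge\psi(y)+e(y)+\frac K4\|t-t^S\|_1$ for all $x\in X_S$.

(ii) Every KKT point of problem (1) lying in $X_S$ has the form $\xi(y)$, where $y$ is a KKT point of $\psi+e$ on $Y$.

(iii) If $x^0\in X_S$ and $f(x^0)\le2$, then $\|t-t^S\|_1\le1/8$ on all segments $[x^k,x^{k+1}]$ generated by Algorithm A.

**Proof** We have

$$\partial\bar f/\partial t_j=K(1-2t_j)-3\cdot\mathbf 1^Tw_j+\partial\Lambda/\partial t_j.$$

Since $K/2-9p-K/8-1\ge K/4$, formula (5) shows that on $X_S$ we have $\partial f/\partial t_j\ge K/4$ for $j\notin S$ and $\partial f/\partial t_j\le-K/4$ for $j\in S$. So replacing $t$ by $t^S$ lowers $f$ by at least $\frac K4\|t-t^S\|_1$, and every KKT point in $X_S$ has $t=t^S$.

Let $t=t^S$ and $j\notin S$. All components of $\nabla_{w_j}\bar f=w_j-y+3\cdot\mathbf 1$ are at least 1, so those of $\nabla_{w_j}f$ are positive. Replacing $w_j$ by $0$ therefore does not increase $f$, and $w_j=0$ at a KKT point.

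On the remaining face write $v=(w_j-y)_{j\in S}$ and $\hat y=(1,y)$. Then

$$\hat x=\sqrt{R+1}\,P_S\hat y+U_Sv,\qquad f=\psi(y)+\tfrac12\|v\|^2+\tfrac\sigma2\hat x^TG\hat x.$$

This function is strongly convex in $v$, with minimizer

$$v(y)=-\sigma\sqrt{R+1}\,M_S^{-1}U_S^TGP_S\hat y.$$

By formula (5), $\|v(y)\|\le16n^{-3/2}$. Hence the corresponding $w_j$, $j\in S$, lie in the interior of $[0,3]^p$. Let $\xi(y)$ be the resulting point. Substitution gives $f(\xi(y))=\psi(y)+e(y)$ with

$$e(y)=\tfrac\sigma2(R+1)\,\hat y^T\Phi_S(G)\hat y.$$

Formula (7) follows from $\|\hat y\|^2\le4p+1$ and $\sigma\le p^{-15}$. This proves (i). A KKT point in $X_S$ must have $v=v(y)$, and at such a point $\nabla_yf=\nabla(\psi+e)(y)$. This proves (ii).

By (i), any $x\in X_S$ with $f(x)\le2$ satisfies $\|t-t^S\|_1\le16/K\le1/8$. By Lemma 1 and continuity, the polygonal path of the iterates can therefore never reach $\|t-t^S\|_\infty=1/4$. This proves (iii). ∎

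## 2 Lower bound on the number of iterations

We call a selection $S$ *silent* if $\|\Phi_S(G)\|\le2^{-p}$, and we first show that silent selections exist. Let $D=(p+1)(p+2)/2\le p^2$ be the dimension of the symmetric matrices of order $p+1$. Let $B$ be the ball of radius $2^{-p}$ about the origin in that space, and put

$$\omega=(4\pi)^{-D/2}\operatorname{vol}(B).$$

**Lemma 3** Let $0\le\sigma\le n^{-3}$. Each selection is silent with probability $(1+O(p^{-2}))\omega$. If $\mathcal S\subseteq\mathcal S_0$ is a fixed family with $|\mathcal S|\ge \exp(-p)|\mathcal S_0|$, then the number $Z$ of its silent members satisfies

$$\mathbb E\Big(\frac{Z}{\omega|\mathcal S|}-1\Big)^2=O(p^{-2}), \tag{8}$$

with an absolute constant.

**Proof** We start with a change of variables. Let $L$ be a linear map from the symmetric matrices of order $n+1$ onto a Euclidean space of dimension at most $2D$, with pseudoinverse $L^+$. Let $H$ be a map between the same spaces with Lipschitz constant at most $1/(n\|L^+\|_{\rm op})$. Write $G=G'+L^+z$, where $z=L(G)$. The Gaussian variables $G'$ and $z$ are independent. For fixed $G'$, the map

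$$z\mapsto z-H(G'+L^+z)=(L-H)(G)$$

is a bijection by the contraction principle, and it changes distances by factors between $1-1/n$ and $1+1/n$. Taking preimages under it therefore changes volumes by a factor $1+O(D/n)=1+O(p^{-2})$.

Next we compute covariances. For two selections put

$$J=|S\cap S'|,\qquad \rho=\frac{J+1}{R+1}.$$

Then $P_S^TP_{S'}=\rho E$, and so $L_SL_{S'}^*$ is $\rho^2$ times the identity.

Apply the change of variables to $L=L_S$ and $H=H_S$. The density of $z$ is $(4\pi)^{-D/2}\exp(-\|z\|^2/4)$. By formula (6), the preimage of $B$ lies in the ball $\|z\|\le9/n$. This proves the first assertion.

For $S\ne S'$ take $L=(L_S,L_{S'})$ and $H=(H_S,H_{S'})$. Now $\|L^+\|_{\rm op}^2=(1-\rho^2)^{-1}\le R+1$, so formula (6) again gives the required Lipschitz bound. The density of $z$ is at most its value $(4\pi)^{-D}(1-\rho^4)^{-D/2}$ at the origin. Hence

$$\Pr\{S\text{ and }S'\text{ are silent}\}\le(1+O(p^{-2}))(1-\rho^4)^{-D/2}\omega^2. \tag{9}$$

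It remains to average the factor $(1-\rho^4)^{-D/2}$ over distinct pairs in $\mathcal S$. For a uniform pair in $\mathcal S_0^2$, the overlap $J$ is binomial with parameters $R$ and $1/p$, and its mean is $p^2$. Passing to $\mathcal S^2$ multiplies probabilities by at most $\exp(2p)$. There are three ranges of $J$.

**Case 1** $J\le2p^2$. Then $\rho\le3/p$, and the factor is $1+O(p^{-2})$.

**Case 2** $2p^2<J\le R/2$. By Chernoff's inequality, the binomial probability is at most $\exp(-p^2/3)$. Since $\rho\le0.6$, the factor is at most $\exp(p^2/10)$.

**Case 3** $R/2<J<R$. The binomial probability is at most $2^Rp^{-R/2}$. Since $1-\rho^4\ge1/(R+1)$, the factor is at most $(R+1)^{p^2/2}$.

Even after multiplication by $\exp(2p)$, Cases 2 and 3 contribute $O(p^{-2})$. Summing formula (9) and adding the terms with $S=S'$, we obtain

$$\mathbb EZ^2\le2\omega|\mathcal S|+(1+O(p^{-2}))\omega^2|\mathcal S|^2.$$

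The ball $B$ contains a cube of side $2^{-p}/p$, so $\omega\ge\exp(-O(p^3))$. On the other hand, $|\mathcal S|\ge\exp(p^3\ln p-p)$. Thus $\omega|\mathcal S|\ge p^2$. Together with $\mathbb EZ=(1+O(p^{-2}))\omega|\mathcal S|$, this gives formula (8). ∎

Taking $\mathcal S=\mathcal S_0$, and using Chebyshev's inequality and formula (4), we get the following consequence.

**Corollary 1** Let $0\le\sigma\le n^{-3}$. With probability $1-O(p^{-2})$, we have $\|G\|\le2n$ and a silent selection exists.

We now choose $\psi$ so that its level set is a thin curved valley. Let $\ell=\lfloor p/6\rfloor$ and $\delta=4^{-\ell}$, so that $2^{-p}\le\delta^3$. Name the first $3\ell+1$ coordinates of $y-\mathbf 1\in[0,1]^p$ as $u_0,\dots,u_\ell,\alpha_1,\dots,\alpha_\ell,\beta_1,\dots,\beta_\ell$. Define

$$r_i=u_{i-1}-\tfrac12u_i-\alpha_i,\qquad r_i'=1-u_{i-1}-\tfrac12u_i-\beta_i,$$

$$T=u_0-\sum_{i=1}^\ell4^{-i}u_i,\qquad \Pi=\frac1\delta\sum_{i=1}^\ell(r_i^2+r_i'^2),\qquad C=T+\Pi,$$

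$$\psi=\delta^2\big(C-u_0^2-6\sqrt\delta\,u_0\big). \tag{10}$$

The function $T$ is affine and $C$ is convex. The coefficients of $\psi$ and its values on $Y$ are $O(p\delta)$, so they are at most 1 in absolute value.

**Lemma 4** Let $\psi$ be given by formula (10), and let $e$ satisfy formula (7). Then

(i) there is $y^0\in Y$ with $u_0=0$ and $\psi(y^0)=0$;

(ii) every KKT point of $\psi+e$ on $Y$ has $u_0>3/4$;

(iii) if $\psi+e\le2\delta^3$ on a segment in $Y$, then $u_0$ varies by at most $8\cdot2^{-\ell/2}$ on that segment.

**Proof** Put $\phi(s)=s-s^2$. Expansion gives

$$\phi(u_{i-1})-\tfrac14u_i-\tfrac14\phi(u_i)=(u_{i-1}-\tfrac12u_i)(1-u_{i-1}-\tfrac12u_i).$$

Multiplying by $4^{1-i}$ and summing, we find

$$T-u_0^2=\sum_{i=1}^\ell4^{1-i}(\alpha_i+r_i)(\beta_i+r_i')+\delta\phi(u_\ell). \tag{11}$$

Both factors in each product are at most 1, and $\alpha_i,\beta_i\ge0$. So the product is at least $-|r_i|-|r_i'|$. Since $r^2/(2\delta)-4^{1-i}|r|\ge-\frac\delta2 16^{1-i}$ for all real $r$, it follows that

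$$C-u_0^2\ge\tfrac12\Pi-2\delta\quad\text{on }Y. \tag{12}$$

For $s\in[0,1]$, define $y(s)\in Y$ by $u_0=s$, $u_i=2\min\{u_{i-1},1-u_{i-1}\}$ and $r_i=r_i'=0$, with the unused coordinates arbitrary. All products in formula (11) vanish there, so

$$C(y(s))\le s^2+\delta. \tag{13}$$

The point $y^0=y(0)$ proves (i).

Let $y$ be a KKT point with $u_0=s\le3/4$, and put $y'=y(s+\sqrt\delta)$. From the convexity of $C$ and formulas (7), (12) and (13),

$$\begin{aligned}0&\le\delta^{-2}\nabla(\psi+e)(y)^T(y'-y)\\&\le C(y')-C(y)-(2s+6\sqrt\delta)\sqrt\delta+\delta\\&\le(s+\sqrt\delta)^2-s^2+3\delta-2s\sqrt\delta-6\delta+\delta=-\delta.\end{aligned}$$

This contradiction proves (ii).

At any point where $\psi+e\le2\delta^3$, we have $C-u_0^2\le3\delta+6\sqrt\delta\le7\sqrt\delta$. Formula (12) gives

$$T-u_0^2=C-u_0^2-\Pi\ge-(C-u_0^2)-4\delta.$$

Therefore $-8\sqrt\delta\le T-u_0^2\le7\sqrt\delta$ on the segment in (iii). Let $\Delta$ be the change of $u_0$ along it. Since $T$ is affine, the value of $T-u_0^2$ at the midpoint exceeds the mean of its endpoint values by $\Delta^2/4$. So $\Delta^2\le60\sqrt\delta$, which proves (iii). ∎

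**Theorem 1** For every sufficiently large $p$ and $n=p^5+p^4+p$, there are a box $X\subseteq[0,3]^n$ with integer vertices, and data $\bar Q,\bar c$ with entries in $[-1,1]$, such that the following holds for each $0\le\sigma\le n^{-4}$. With probability $1-O(n^{-2/5})$ there is a nonempty relatively open set $V\subset X$, depending on the perturbation, such that every run of Algorithm A with $x^0\in V$ satisfies

$$\|x^k-x^*\|_\infty\ge\tfrac18\qquad\text{for all }k\le2^{\,n^{1/5}/13}$$

and all KKT points $x^*$ of problem (1).

**Proof** In formula (3) take $\Lambda=0$, $K=100p$ and $\psi$ from formula (10). The entries of the Hessian and of the linear term of $\bar f$ are at most $n$ in absolute value. Let $\bar Q,\bar c$ be the data of $\bar f/n$. Multiplying the perturbed objective by $n$ changes neither its KKT points nor the possible runs of Algorithm A. So we may work with $\bar f$ and $\sigma\le n^{-3}$, and then Assumption 1 holds.

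On the event of Corollary 1, choose a silent selection $S$ and put

$$V=\{x\in X:\ \|t-t^S\|_\infty<1/4,\ \ u_0<1/4,\ \ f(x)<2\delta^3\}.$$

This set contains $\xi(y^0)$, by Lemma 2(i) and Lemma 4(i).

Let $x^0\in V$. By Lemma 2(iii), every segment $[x^k,x^{k+1}]$ lies in $X_S$. By Lemma 1 and Lemma 2(i), we have $\psi+e\le2\delta^3$ on its projection to $Y$. So Lemma 4(iii) shows that one iteration changes $u_0$ by at most $8\cdot2^{-\ell/2}$. Hence

$$u_0\le1/2\quad\text{and}\quad\|t-t^S\|_\infty\le1/8\qquad\text{at }x^k,\ \text{ for all }k\le2^{\ell/2}/32.$$

A KKT point in $X_S$ has $u_0>3/4$, by Lemma 2(ii) and Lemma 4(ii). A KKT point outside $X_S$ has $\|t-t^S\|_\infty>1/4$. In both cases its distance from $x^k$ is at least $1/8$. Finally, $\ell/2-5\ge(p+1)/13\ge n^{1/5}/13$ for large $p$. ∎

The same construction shows that the positive definiteness supplied by the noise is far from uniform.

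**Corollary 2** For the same $n$, $X$ and range of $\sigma$, there are data with entries in $[-1,1]$ for which, with probability $1-O(n^{-2/5})$, problem (1) has a local minimizer $x^*$ with the following properties. It satisfies strict complementarity, and its reduced Hessian is positive definite with condition number at least $2^{p/2}/6$. From a nonempty relatively open set of starting points, Algorithm A can have no KKT accumulation point other than $x^*$.

**Proof** Repeat the construction with $\psi(y)=2^{-p/2}\|y-\frac32\mathbf 1\|^2$. By formula (7), the eigenvalues of $\nabla^2(\psi+e)$ lie in $(0,3\cdot2^{-p/2}]$, and the minimizer $y^*$ of $\psi+e$ is interior to $Y$. By Lemma 2, $x^*=\xi(y^*)$ is a local minimizer and the only KKT point in $X_S$, and runs starting near it stay in $X_S$. The proof of Lemma 2 shows that all its active bounds have nonzero multipliers.

The reduced Hessian has the principal block $M_S\succeq E/2$, whose Schur complement is $\nabla^2(\psi+e)$. It is therefore positive definite. Its largest eigenvalue is at least $1/2$, and its smallest is at most $3\cdot2^{-p/2}$. ∎

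## 3 Hardness for general algorithms

An algorithm outside the scheme of Section 1 may jump between components of a level set, or pass through infeasible or worse points. We now require only that its output be essentially no worse than its starting point. This calls for two complexity assumptions.

**Assumption 2** Let $h=\lfloor\sqrt p\rfloor$ and $q=p^5$, and let $A$ be uniform in $\{0,\dots,q-1\}^{h\times N}$. Every family of polynomial-size circuits, given $A$, finds a nonzero $z\in\{-1,0,1\}^N$ with $Az\equiv0\pmod q$ only with probability $o(1)$ as $p\to\infty$.

This is the short integer solution (SIS) assumption of Ajtai [15], with polynomial parameters. We call a point of a box an $\varepsilon$-KKT point if the sign conditions on the partial derivatives hold up to an error $\varepsilon$.

**Assumption 3** No family of polynomial-size circuits finds an $\varepsilon$-KKT point of every rational quadratic function on the unit cube, where $\varepsilon$ is given in binary.

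By Reference [4], this search problem is CLS-complete. So Assumption 3 says that some problem in CLS has no polynomial-size circuits.

**Theorem 2** Let Assumptions 2 and 3 hold. In formula (2), let $\sigma=n^{-10}$ and round the entries of $\Gamma$ and $g$ to $n$ binary places. Then no randomized polynomial-time algorithm has the following property: for every box $X\subseteq[0,3]^n$ with integer vertices and all rational $\bar Q,\bar c$ with entries in $[-1,1]$, with probability at least $3/4$ over the perturbation, the algorithm, given any integer point $x^0\in X$, returns with probability at least $2/3$ a KKT point $x$ of problem (1) with

$$f(x)\le f(x^0)+n^{-7}.$$

**Proof** Suppose that such an algorithm exists, and take an instance of the problem in Assumption 3. After translating, scaling and adding unused variables, it suffices to find a $2^{-p}$-KKT point of a quadratic $\psi$ on $Y$. Here $p$ is polynomial in the input length, $\psi$ is described by at most $p$ bits, and its coefficients and its values on $Y$ lie in $[-1,1]$.

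*Construction of the input.* Draw $G$, and choose $S$ uniformly among the silent selections for noise level $n^{-3}$, or arbitrarily if there is none. Draw $A$ independently as in Assumption 2. In formula (3) take

$$b=At^S,\qquad \Lambda(t)=n^2\|At-b\|^2,\qquad K=n^6.$$

Since $q\le n$ and $hN\le n$, we have $\|\nabla\Lambda\|_\infty\le2n^5\le K/8$ on $[0,1]^N$. The data of $\bar f/n^7$ lie in $[-1,1]$. Perturb them with $\sigma=n^{-10}$ and the rounded matrix $\tilde G$. Run the algorithm from the integer point $x^0$ given by $y=\mathbf 1$, $t=t^S$ and $w_j=t_j^S\mathbf 1$.

In the analysis we multiply the objective by $n^7$. Assumption 1 then holds, and the guarantee reads $f(x)\le f(x^0)+1$. By Corollary 1 and formulas (4) and (6), with probability $1-o(1)$ we have $\|\tilde G\|\le2n$ and $\|\Phi_S(\tilde G)\|\le2^{1-p}$, so that Lemma 2 applies to $\tilde G$. We count the other outcomes as failures.

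*Probability of success.* The unperturbed data depend on $G$ through $b$, and we show that this dependence is negligible. Fix $A$. For each possible value $b$, let

$$\mathcal S_b=\{S'\in\mathcal S_0:At^{S'}=b\},\qquad \pi_b=|\mathcal S_b|/|\mathcal S_0|,$$

and let $Z_b$ count the silent members of $\mathcal S_b$. There are at most $(Rq)^h\le\exp(p/2)$ values of $b$. Hence those with $\pi_b<\exp(-p)$ have total weight at most $\exp(-p/2)$. Apply the first assertion of Lemma 3 to these values, and formula (8) to the others. This gives

$$\mathbb E\sum_b\Big|\frac{Z_b}{\omega|\mathcal S_0|}-\pi_b\Big|=O(1/p). \tag{14}$$

Given $G$ and $A$, the law of $b$ is proportional to $(Z_b)$, unless all $Z_b$ vanish. Normalizing a nonzero nonnegative vector at most doubles its $\ell_1$ distance from a probability vector. If all $Z_b$ vanish, the sum in formula (14) equals 1. Consequently $(A,b,G)$ is within total variation distance $O(1/p)$ of a triple in which $(A,b)$ is independent of $G$. For that triple the assumed property applies. So in our experiment, with probability at least $\frac34\cdot\frac23-o(1)$, the algorithm returns a KKT point with $f(x)\le f(x^0)+1$.

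*Decoding of the output.* By formula (5), $f(x^0)\le2$, and so $f(x)\le3$. The only terms of formula (3) that can be negative are $\psi\ge-1$ and $-\sum_jw_j^Ty\ge-6n$. Hence

$$n^2\|At-b\|^2+n^6\sum_{j}t_j(1-t_j)\le7n.$$

Let $\bar t\in\{0,1\}^N$ be a nearest vertex to $t$. Then $\|t-\bar t\|_1\le14n^{-5}$, and

$$\|A\bar t-b\|_\infty\le\sqrt{7/n}+14n^{-4}<1.$$

Since $A\bar t-b$ is an integer vector, $A(\bar t-t^S)=0$.

If $\bar t\ne t^S$, then $\bar t-t^S$ solves the problem in Assumption 2. The matrix $A$ is independent of $(G,S)$. Moreover, for fixed $\psi$, $\tilde G$, $S$ and random bits, the map $A\mapsto\bar t-t^S$ is computed by a polynomial-size circuit. Fixing the most successful such choice for each $p$, we see from Assumption 2 that the event $\bar t\ne t^S$ has probability $o(1)$, uniformly in $\psi$.

If $\bar t=t^S$, then $x\in X_S$. By Lemma 2(ii) and formula (7), its component $y$ is a $2^{-p}$-KKT point of $\psi$.

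Thus for every $\psi$ the experiment succeeds with probability at least $1/3$, and its answer can be checked in polynomial time. The distribution of $(\tilde G,S,A)$ and of the random bits does not depend on $\psi$. There are at most $2^{p+1}$ inputs $\psi$, and $2^{p+1}(2/3)^{3p}<1$. So some fixed list of $3p$ samples contains a successful one for every $\psi$. Building this list into a circuit contradicts Assumption 3. ∎
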